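# A Short Proof That Linear Policies Are Optimal for the Distributionally Robust LQG Regulator with Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schöbi, Lanzetti, Dörfler, D'Andrea, and Terpin showed that finite-horizon Linear Quadratic Gaussian (LQG) control has a Nash equilibrium in linear policies and Gaussian distributions when the noises are independent, zero-mean, stationary, and confined to Wasserstein balls around nondegenerate zero-mean Gaussians. We give a short, self-contained proof of their theorem. We take covariances that maximize the classical LQG cost, make them nonsingular by adding a little noise, and check with one inequality that the corresponding LQG controller is robustly optimal. The argument needs no minimax theorem, Gelbrich formula, duality, or coercivity estimate. Its only input from control theory is the textbook LQG theorem, which we also prove in an appendix.

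## I. Introduction

Consider, for $t=0,\dots,T-1$, the partially observed linear system

$$x_{t+1}=A_tx_t+B_tu_t+v_t,\qquad y_t=C_tx_t+w_t,\qquad x_0=\mathrm x. \tag{1}$$

A policy $\pi\in\Pi$ sets $u_t=\pi_t(y_0,\dots,y_t)$ through measurable maps $\pi_t$. If the initial state and the noises have joint law $\mathbb P$, its cost is

$$\mathcal J(\pi,\mathbb P)=\mathbb E_{\mathbb P}\Big[x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)\Big]\in[0,\infty], \tag{2}$$

where $Q_t\succeq0$ and $R_t\succ0$. An engineer chooses $\pi$, and an adversary chooses $\mathbb P$ from an ambiguity set $\mathcal W$. This gives the distributionally robust (DR) problem

$$\inf_{\pi\in\Pi}\ \sup_{\mathbb P\in\mathcal W}\ \mathcal J(\pi,\mathbb P). \tag{3}$$

We work under the two assumptions of [1].

> **Assumption 1.** All of $\mathrm x,v_0,\dots,v_{T-1},w_0,\dots,w_{T-1}$ are independent and have mean zero. The $v_t$ share one law and the $w_t$ share one law, so that $\mathbb P=\mathbb P_{\mathrm x}\otimes\mathbb P_v^{\otimes T}\otimes\mathbb P_w^{\otimes T}$.

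> **Assumption 2.** For each $z\in\{\mathrm x,v,w\}$, the reference law is $\widehat{\mathbb P}_z=\mathcal N(0,\widehat\Sigma_z)$ with $\widehat\Sigma_z\succ0$.

The Wasserstein distance $\mathbb W$ between two laws with finite second moments is the minimum of $(\mathbb E\|z-\hat z\|^2)^{1/2}$ over all pairs $(z,\hat z)$ with these marginals. Given radii $r_z>0$, let $\mathcal W_z$ be the set of zero-mean laws $\mathbb P_z$ with finite second moment and $\mathbb W(\mathbb P_z,\widehat{\mathbb P}_z)\le r_z$. The set $\mathcal W$ consists of the products in Assumption 1 with $\mathbb P_z\in\mathcal W_z$ for each $z$.

> **Contributions.** We give a simpler proof of the main theorem of [1], at full strength: under Assumptions 1 and 2, problem (3) has a Nash equilibrium formed by a linear policy and a Gaussian law. The equilibrium is exhibited directly from a single maximization over covariances. Beyond the classical LQG theorem, the proof uses one elementary lemma on couplings and the fact that an upper semicontinuous function attains its maximum on a compact set.

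### A. Why not design for the worst Gaussian?

The obvious candidate for solving (3) is an optimal controller for the covariances with the largest optimal LQG cost. For a general convex set of covariances, this recipe can fail.

Take $T=1$, $x_1=\mathrm x+u_0+v_0$, $y_0=\mathrm x+w_0$, and cost $x_1^2+u_0^2$. Let the variances of $(\mathrm x,v_0,w_0)$ range over $(0,1-s,s)$ with $s\in[0,1]$. The policy $u_0=ky_0$ costs $1-s+2k^2s$, so the optimal cost is largest at $s=0$. There every $k$ is optimal, but $k=1$ costs $2$ at $s=1$, whereas $k=0$ never costs more than $1$.

The failure comes from the singular measurement covariance at $s=0$. In a Wasserstein ball around a nondegenerate Gaussian, this obstacle can always be removed: a singular law can be made noisier while moving *closer* to the reference. Once it is removed, the recipe works.

### B. Related work

The proof in [1] follows Taşkesen et al. [2], who treat nonstationary noise. It convexifies the linear policies through purified outputs and encloses (3) between two finite-dimensional games. These games are obtained from the Gelbrich bound, its tightness for Gaussians, and the LQG theorem. Sion's minimax theorem closes the gap, using the convexity and compactness of Gelbrich balls [3, Lemma A.6]. Attainment then takes Berge's theorem, a coercivity lemma, and an eigenvalue bound on the adversary's best response [3, Proposition A.4]. The extensions to other divergences [4] and to correlated noise [5] also proceed by matching upper and lower bounds. Of these tools, our argument retains only the LQG theorem.

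Several of our ingredients are old. Designing for least favorable second-order statistics goes back, in LQG control, at least to Looze et al. [6]. Verdú and Poor [7] showed for general games that a least favorable model yields a saddle point under convexity and a regularity condition. Our inequality (6) is the standard mixing argument behind such results. Describing couplings by block covariance matrices is also classical [8], [9]. The optimality of the LQG controller for nonsingular worst-case covariances appears in [2, Proposition 4.1] and [1, Section III-B], in both cases after the minimax theorem has been applied.

What we add is the perturbation in Lemma 1(c), and the observation that with it the least-favorable argument proves the whole theorem.

## II. Theoretical Result

### A. Optimality of linear policies and Nash equilibrium

Let $\Pi_{\rm lin}$ denote the policies $u_t=\sum_{\tau\le t}K_{t,\tau}y_\tau$, whose *gains* are the matrices $K_{t,\tau}$. Let $\mathcal W_{\mathcal N}$ denote the Gaussian members of $\mathcal W$, possibly degenerate.

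> **Theorem 1** ([1, Theorem 1]). Under Assumptions 1 and 2, there are $\pi^*\in\Pi_{\rm lin}$ and $\mathbb P^*\in\mathcal W_{\mathcal N}$ such that
> $$\mathcal J(\pi^*,\mathbb P)\le\mathcal J(\pi^*,\mathbb P^*)\le\mathcal J(\pi,\mathbb P^*)\qquad\text{for all }\pi\in\Pi,\ \mathbb P\in\mathcal W. \tag{4}$$
> Moreover,
> $$\inf_{\pi\in\Pi}\sup_{\mathbb P\in\mathcal W}\mathcal J(\pi,\mathbb P)=\min_{\pi\in\Pi_{\rm lin}}\max_{\mathbb P\in\mathcal W_{\mathcal N}}\mathcal J(\pi,\mathbb P),$$
> and the policy of every Nash equilibrium solves (3).

**The equilibrium.** In the proof, $\mathbb P^*$ is a nondegenerate Gaussian that maximizes the LQG cost over $\mathcal W_{\mathcal N}$, and $\pi^*$ is its LQG controller.

### B. Technical tools

For a triple $\boldsymbol\Sigma=(\Sigma_{\mathrm x},\Sigma_v,\Sigma_w)$ of positive semidefinite matrices, write $\mathcal N(\boldsymbol\Sigma)$ for the Gaussian law that satisfies Assumption 1 with these covariances.

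**Cost of a linear policy.** Under $\pi\in\Pi_{\rm lin}$, the states and inputs are linear in the initial state and the noises, with coefficients that are polynomial in the gains. Cross terms in (2) vanish by Assumption 1. Hence, if $\mathbb P$ has covariances $\boldsymbol\Sigma$,

$$\mathcal J(\pi,\mathbb P)=\mathcal J_{\rm lin}(\pi,\boldsymbol\Sigma):=\sum_{z\in\{\mathrm x,v,w\}}\operatorname{tr}(P_z^\pi\Sigma_z), \tag{5}$$

where each $P_z^\pi\succeq0$ is continuous in the gains.

**Classical LQG.** We use the following textbook result [10], which is proved in Appendix A.

> **Fact 1.** If $\Sigma_w\succ0$, then a linear policy $\pi_{\boldsymbol\Sigma}$ minimizes $\mathcal J(\cdot,\mathcal N(\boldsymbol\Sigma))$ over $\Pi$. Its gains are continuous in $\boldsymbol\Sigma$ on the set $\{\Sigma_w\succ0\}$.

Continuity can also be read off the usual formulas. The regulator gains do not depend on $\boldsymbol\Sigma$, and the Kalman filter inverts only matrices that are $\succeq\Sigma_w$.

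**Covariances in a Wasserstein ball.** Let $\mathcal G_z$ be the set of covariance matrices of the laws in $\mathcal W_z$, and let $\mathcal G=\mathcal G_{\mathrm x}\times\mathcal G_v\times\mathcal G_w$.

> **Lemma 1.** For each $z\in\{\mathrm x,v,w\}$:
>
> (a) $\mathcal N(0,\Sigma)\in\mathcal W_z$ for every $\Sigma\in\mathcal G_z$;
>
> (b) $\mathcal G_z$ is nonempty, convex, and compact;
>
> (c) for every $\Sigma\in\mathcal G_z$, there is a positive definite $\Sigma'\in\mathcal G_z$ with $\Sigma'\succeq\Sigma$.

*Proof.* Call a pair $(z,\hat z)$ *admissible* if $\mathbb Ez=0$, $\hat z\sim\widehat{\mathbb P}_z$, and $\mathbb E\|z-\hat z\|^2\le r_z^2$. By definition, $\mathcal W_z$ consists of the laws of $z$ in admissible pairs.

(a), (b). The joint covariance of an admissible pair belongs to

$$\mathcal S=\left\{\Gamma=\begin{bmatrix}\Sigma&X\\X^\top&\widehat\Sigma_z\end{bmatrix}\succeq0\ :\ \operatorname{tr}(\Sigma-2X+\widehat\Sigma_z)\le r_z^2\right\}.$$

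Conversely, for $\Gamma\in\mathcal S$, a pair with law $\mathcal N(0,\Gamma)$ is admissible. This proves (a) and shows that $\mathcal G_z$ is the set of upper-left blocks of $\mathcal S$. The set $\mathcal S$ is nonempty, closed, and convex. It is bounded because $\mathbb E\|z\|^2\le2r_z^2+2\operatorname{tr}\widehat\Sigma_z$ bounds the trace of $\Gamma\succeq0$. This proves (b).

(c). We may assume that $\Sigma$ is singular. Take an admissible pair with $\operatorname{cov}z=\Sigma$. Since $z$ lies almost surely in a proper subspace, the square matrix $X=\mathbb E[z\hat z^\top]$ is singular. Choose $b\ne0$ with $Xb=0$, take $g\sim\mathcal N(0,I)$ independent of the pair, and put

$$h=bb^\top\hat z+g.$$

Then $\mathbb Eh=0$, $\mathbb E[zh^\top]=Xbb^\top=0$, and $\operatorname{cov}h\succeq I$. For $\varepsilon>0$, it follows that

$$\operatorname{cov}(z+\varepsilon h)\succeq\Sigma+\varepsilon^2I,$$

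$$\mathbb E\|z+\varepsilon h-\hat z\|^2=\mathbb E\|z-\hat z\|^2-2\varepsilon\,b^\top\widehat\Sigma_zb+\varepsilon^2\,\mathbb E\|h\|^2.$$

Since $b^\top\widehat\Sigma_zb>0$, the pair $(z+\varepsilon h,\hat z)$ is admissible for small $\varepsilon$. Take $\Sigma'=\operatorname{cov}(z+\varepsilon h)$. ∎

### C. Proof of Theorem 1

**The worst Gaussian.** Define

$$V(\boldsymbol\Sigma)=\inf_{\pi\in\Pi_{\rm lin}}\mathcal J_{\rm lin}(\pi,\boldsymbol\Sigma).$$

By (5), $V$ is an infimum of nonnegative linear functions that are nondecreasing in the semidefinite order. It is therefore finite, upper semicontinuous, and nondecreasing. By Lemma 1(b), it attains its maximum $V^*$ over $\mathcal G$. By Lemma 1(c), some maximizer $\boldsymbol\Sigma^*$ has positive definite components.

Set $\mathbb P^*=\mathcal N(\boldsymbol\Sigma^*)$, which lies in $\mathcal W_{\mathcal N}$ by Lemma 1(a), and set $\pi^*=\pi_{\boldsymbol\Sigma^*}$. Fact 1 gives $\mathcal J(\pi^*,\mathbb P^*)=V^*$ and the right inequality in (4).

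**Robustness of its controller.** Let $\mathbb P\in\mathcal W$ have covariances $\boldsymbol\Sigma\in\mathcal G$. For $s\in(0,1)$, the triple $\boldsymbol\Sigma^s=(1-s)\boldsymbol\Sigma^*+s\boldsymbol\Sigma$ lies in $\mathcal G$ and has positive definite components. Its LQG controller $\pi^s=\pi_{\boldsymbol\Sigma^s}$ satisfies

$$\begin{aligned}V^*\ge V(\boldsymbol\Sigma^s)&=(1-s)\,\mathcal J_{\rm lin}(\pi^s,\boldsymbol\Sigma^*)+s\,\mathcal J_{\rm lin}(\pi^s,\boldsymbol\Sigma)\\&\ge(1-s)\,V^*+s\,\mathcal J_{\rm lin}(\pi^s,\boldsymbol\Sigma).\end{aligned} \tag{6}$$

Thus $\mathcal J_{\rm lin}(\pi^s,\boldsymbol\Sigma)\le V^*$. As $s\downarrow0$, the gains of $\pi^s$ converge to those of $\pi^*$ by Fact 1. Hence $\mathcal J(\pi^*,\mathbb P)\le V^*$, which is the left inequality in (4).

**Value of the game.** By (4), every policy has worst-case cost at least $V^*$, and $\pi^*$ has worst-case cost exactly $V^*$. This holds both over $\mathcal W$ and over $\mathcal W_{\mathcal N}$, since each contains $\mathbb P^*$. For any linear policy, the supremum over $\mathcal W_{\mathcal N}$ is attained by (5) and Lemma 1(a), (b). Both sides of the identity in the theorem therefore equal $V^*$.

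Finally, if $(\pi^\circ,\mathbb P^\circ)$ is any Nash equilibrium, then for every $\pi\in\Pi$,

$$\sup_{\mathbb P\in\mathcal W}\mathcal J(\pi^\circ,\mathbb P)=\mathcal J(\pi^\circ,\mathbb P^\circ)\le\mathcal J(\pi,\mathbb P^\circ)\le\sup_{\mathbb P\in\mathcal W}\mathcal J(\pi,\mathbb P).$$

So $\pi^\circ$ solves (3). ∎

### D. On the assumptions

**Nondegeneracy.** The condition $\widehat\Sigma_z\succ0$ enters only in Lemma 1(c), and Fact 1 needs only $\Sigma_w\succ0$. Applying Lemma 1(c) to $w$ alone therefore proves Theorem 1 for arbitrary $\widehat\Sigma_{\mathrm x},\widehat\Sigma_v\succeq0$, provided that $\widehat\Sigma_w\succ0$. The law $\mathbb P^*$ may then be degenerate. Zero radii are also allowed, so a known initial state $\mathrm x=0$ is covered.

**Stationarity.** This assumption only determines how many covariances the adversary chooses. With $2T+1$ matrices in place of the triple $\boldsymbol\Sigma$, the same proof gives the nonstationary result of [2] when the reference measurement covariances are positive definite.

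**Zero means.** These make the cross terms in (5) vanish, and the assumption cannot be dropped. With an unknown common mean, a Nash equilibrium in affine policies and Gaussian laws may not exist [1, Section II-D]. In a related fully observed model, affine policies can even be suboptimal [11, Counterexample 23].

## III. Conclusion

For independent, zero-mean, stationary noise in Wasserstein balls around nondegenerate Gaussians, the DR regulator is the LQG controller for a worst Gaussian. The proof needs three properties of the ambiguity set: every feasible covariance is realized by a feasible Gaussian, the feasible covariances form a convex compact set, and each is dominated by a nonsingular one. All three follow directly from the definition of the Wasserstein distance.

## Appendix A. The Classical LQG Theorem

For completeness, we prove Fact 1 by the known orthogonality argument of Radner [12], applied to the zero-input (purified) outputs of [13].

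Stack the initial state and the noises into $\xi\sim\mathcal N(\boldsymbol\Sigma)$, and stack the inputs and outputs into $u$ and $y$. Let $\eta$ be the output sequence that $\xi$ produces under zero input. By linearity, $y=\eta+Hu$ with $H$ strictly block lower triangular. The expression inside the expectation in (2) equals $\|D\xi+Fu\|^2$ for fixed matrices $D$ and $F$, and $F$ is injective because $R_t\succ0$.

**The controller.** The vector $\eta$ is the sum of the stacked measurement noise and a vector independent of it, so $\operatorname{cov}\eta\succ0$. Hence $U\mapsto\mathbb E\|D\xi+FU\eta\|^2$ is a strictly convex quadratic on the block lower-triangular matrices. Its minimizer is the unique solution of the normal equations

$$\mathbb E[\rho_t\eta_\tau^\top]=0\quad(\tau\le t),\qquad\text{where }\rho=F^\top(D\xi+FU\eta). \tag{7}$$

This is a nonsingular square linear system for $U$ whose coefficients are linear in $\boldsymbol\Sigma$, so $U$ is continuous in $\boldsymbol\Sigma$. The input $u=U\eta$ is generated by the policy

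$$\pi_{\boldsymbol\Sigma}:\quad u=(I+UH)^{-1}Uy.$$

Since $I+UH$ is block lower triangular with identity diagonal blocks, this policy is causal and linear, and its gains are continuous in $\boldsymbol\Sigma$.

**Optimality.** Let $u'$ be the input of any policy $\pi$ with finite cost. It is square integrable because $R_t\succ0$. By induction on $t$, the relation $y=\eta+Hu'$ shows that $u_t'$ is a measurable function of $\eta_0,\dots,\eta_t$. The same is true of $u_t$. By (7) and joint Gaussianity, the zero-mean vector $\rho_t$ is independent of $(\eta_0,\dots,\eta_t)$. Thus $\mathbb E[\rho^\top(u'-u)]=0$, and expanding the square gives

$$\mathcal J(\pi,\mathcal N(\boldsymbol\Sigma))=\mathcal J(\pi_{\boldsymbol\Sigma},\mathcal N(\boldsymbol\Sigma))+\mathbb E\|F(u'-u)\|^2.$$

So $\pi_{\boldsymbol\Sigma}$ is optimal over $\Pi$. ∎
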